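\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}

\title{How Small Can a Smooth Uncertainty Set Be?\\ Sharp Volume Bounds and Sparse Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth uncertainty set bounds $n$ uncertain parameters and their pairwise differences. We study how small such a set can be while keeping its probabilistic guarantee. Sets are centered at the mean, the covariance matrix is nonsingular, and size is the $n$th root of the volume. We prove a sharp lower bound on the volume of a smooth set that encloses an ellipsoid. It implies that the size of the enclosing rotated box can be reduced by a factor of at most $\sqrt2$. We also prove that every smooth set has an outer approximation by $O(n/\eps^7)$ bound and difference constraints that is at most $1+\eps$ times larger. Finally, we consider normal uncertainty with a fixed coverage probability and $n\to\infty$. The size of the complete-graph set of Goldberg, Poss and Shtern can then be reduced by a factor $\sqrt2-o(1)$ for every covariance matrix, and by no more than $\sqrt2+o(1)$ if the condition number is $n^{o(1)}$. For every covariance matrix, a smooth set is at least $(1-o(1))\sqrt{2\log n/(\pi e)}$ times larger than the ellipsoid with the same coverage, and independent parameters attain this bound.
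\end{abstract}

\section{Introduction}

In robust optimization, polyhedral uncertainty sets give linear robust counterparts, while ellipsoids fit a covariance matrix more closely. \citet{GPS} proposed the \emph{smooth uncertainty set} to combine these advantages. They supported it with probability bounds and with a comparison of volumes in dimension five. The purpose of this work is to determine how much smaller their sets can be made by choosing the graph and the weights differently.

Consider an uncertain vector $\delta\in\R^n$. Let $V=\{0,1,\dots,n\}$, and put $\delta_0=0$, so that a bound on $\delta_i$ is also a bound on a difference. Given positive weights $\gamma$ and a set $F$ of pairs in $V$ that contains every pair $\{0,i\}$, the smooth set is
\[
\U_F(\gamma)=\{\delta\in\R^n:\ |\delta_i-\delta_j|\le\gamma_{ij}\ \ \forall\{i,j\}\in F\}.
\]
We write $\U(\gamma)$ when $F$ contains all pairs. As in the probability bounds of \citet{GPS}, all our smooth sets are centered at the mean of the random vector $\tilde\delta$, which we take to be zero. For its covariance matrix $\Sigma\succ0$, let
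\[
\sigma_{ij}=\|\Sigma^{1/2}e_{ij}\|,\qquad \E(\Sigma,\Omega)=\{\delta:\delta^\top\Sigma^{-1}\delta\le\Omega\},
\]
where $e_{ij}=e_i-e_j$ and $e_0=0$. We measure a set $K\subset\R^n$ by $\size K=(\vol K)^{1/n}$, the side of a cube with the same volume.

On the complete graph, the sets constructed by \citet[Section~2]{GPS} have the form $\beta\,\U(\sigma)$. The choice $\beta=\sqrt\Omega$ encloses $\E(\Sigma,\Omega)$. The choice $\beta=\sqrt{n/p}$ gives \emph{coverage} $\mathbb P[\tilde\delta\in\beta\,\U(\sigma)]\ge1-p$ for every distribution. For normal $\tilde\delta$ and fixed $p$, a union bound gives this coverage with $\beta=(2+o(1))\sqrt{\log n}$. Their benchmarks are the ellipsoid and the rotated box $\{\delta:\|\Sigma^{-1/2}\delta\|_\infty\le r\}$.

Smooth sets are the unit balls of Lipschitz functions on finite metric spaces, whose volume products were studied by \citet{AFGZ}. Among symmetric convex bodies with a given largest inscribed ellipsoid, parallelepipeds have the greatest volume \citep{Ball}. We need the opposite extreme. An intersection of $N$ slabs that contains the unit ball has size at least $c/\sqrt{\log(1+N/n)}$ \citep{Gluskin,BallPajor}. For the complete graph this gives only $c/\sqrt{\log n}$, whereas we obtain the sharp bound, which exceeds $\sqrt2$. Regarding sparse graphs, \citet{KSA} showed that unit weights on a random graph of large constant average degree already give a size close to that of the complete graph. We obtain such a graph for arbitrary weights. This is an analogue, for volume, of the linear-size spectral sparsifiers of \citet{BSS}.

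In Section~\ref{sec:vol}, we prove that a smooth set containing $\E(\Sigma,\Omega)$ has volume at least $\sqrt{n+1}\,(2\Omega)^{n/2}\sqrt{\det\Sigma}$, and we characterize equality. We derive bounds for distribution-free coverage and for arbitrary constraints on pairs of parameters. In Section~\ref{sec:sparse}, we show that $O(n/\eps^7)$ constraints determine the size of any smooth set within a factor $1+\eps$. In Section~\ref{sec:normal}, we apply both results to normal uncertainty with fixed $p$ and $n\to\infty$. We reduce the size of the complete-graph set by a factor $\sqrt2-o(1)$ for every $\Sigma$, and prove that this is optimal when $\Sigma$ has condition number $n^{o(1)}$. Section~\ref{sec:end} concludes the paper.

\section{Volume Bounds}\label{sec:vol}

The following assumption applies to the rest of the paper.

\begin{assumption}
The vector $\tilde\delta$ has mean zero and covariance matrix $\Sigma\succ0$, and $p\in(0,1)$.
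\end{assumption}

Replacing the weights by shortest-path distances does not change a smooth set. Hence every smooth set equals $\U(\gamma)$ for a metric $\gamma$ on $V$. It contains $\E(\Sigma,\Omega)$ if and only if $\gamma_{ij}\ge\sqrt\Omega\,\sigma_{ij}$ for all pairs.

\subsection{Smooth Sets that Enclose an Ellipsoid}

We bound the volume by placing a lattice Voronoi cell inside the set. For $Q\succ0$, let
\[
\V(Q)=\{\delta\in\R^n:\ v^\top\delta\le\tfrac12v^\top Qv\ \ \forall v\in\mathbb Z^n\}.
\]
The next lemma recalls two classical facts. The matrix in its second part is the geometric mean of \citet{PW}.

\begin{lemma}\label{lem:cell}
\begin{enumerate}[label=(\roman*)]
\item For every $Q\succ0$, $\vol\V(Q)\ge\det Q$.
\item For $A,B\succ0$, let $Q=B^{1/2}(B^{-1/2}AB^{-1/2})^{1/2}B^{1/2}$. Then $QB^{-1}Q=A$, $\det Q=\sqrt{\det A\det B}$, and
\[
v^\top Qv\le\sqrt{(v^\top Av)(v^\top Bv)}\qquad\forall v\in\R^n,
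\]
with equality only if $Qv$ is parallel to $Bv$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Given $\delta$, let $w\in\mathbb Z^n$ minimize $\frac12w^\top Qw-w^\top\delta$. Comparing $w$ with $w+v$ shows that $\delta-Qw\in\V(Q)$. Thus the translates of $\V(Q)$ by the lattice $Q\mathbb Z^n$ cover $\R^n$.

(ii) The two identities follow from the definition. Now apply the Cauchy--Schwarz inequality to $v^\top Qv=(B^{-1/2}Qv)^\top(B^{1/2}v)$.
\end{proof}

Let $\Sigma_\circ$ be the correlation matrix whose off-diagonal entries all equal $1/2$. It satisfies $e_{ij}^\top\Sigma_\circ e_{ij}=1$ for all pairs in $V$, and $\det\Sigma_\circ=(n+1)/2^n$.

\begin{theorem}\label{thm:vol}
If a smooth set $\U$ contains $\E(\Sigma,\Omega)$, then
\begin{equation}\label{eq:main}
\vol\U\ \ge\ \sqrt{n+1}\,(2\Omega)^{n/2}\sqrt{\det\Sigma}.
\end{equation}
Equality holds if and only if $\Sigma$ is a multiple of $\Sigma_\circ$ and $\U=\sqrt\Omega\,\U(\sigma)$.
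\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:cell} with $A=4\Omega\Sigma$ and $B=\Sigma_\circ$. Then $\det Q$ is the right-hand side of \eqref{eq:main}, and
\begin{equation}\label{eq:cs}
\tfrac12e_{ij}^\top Qe_{ij}\le\sqrt\Omega\,\sigma_{ij}\qquad\text{for all pairs.}
\end{equation}
Hence $\V(Q)\subseteq\sqrt\Omega\,\U(\sigma)\subseteq\U$, which proves \eqref{eq:main}.

If equality holds, these three convex bodies have the same volume, so they coincide. Then $\V(Q)$ contains $\E(\Sigma,\Omega)$, which forces equality in \eqref{eq:cs} for every pair. Thus all the vectors $e_i$ and $e_i-e_j$ are eigenvectors of $B^{-1}Q$, and this matrix is a multiple of the identity. It follows that $A=QB^{-1}Q$ is a multiple of $B$.

For the converse, we may take $\Sigma=\Sigma_\circ$ and $\Omega=1$, so that all weights equal one. Split $\U(\mathbf 1)$ according to which of $\delta_0,\dots,\delta_n$ is smallest. Each part is a unimodular image of the unit cube. Therefore
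\begin{equation}\label{eq:unit}
\vol\U(\mathbf 1)=n+1,
\end{equation}
and this equals the right-hand side of \eqref{eq:main}.
\end{proof}

\begin{remark}
The extremal set is a linear image of the Voronoi cell of the root lattice $A_n$. Inequality \eqref{eq:main} can also be deduced from the logarithmic Brunn--Minkowski inequality proposed by \citet{BLYZ}, applied to $\V(A)$ and $\V(B)$. The proof above does not use that inequality.
\end{remark}

The rotated box that encloses $\E(\Sigma,\Omega)$ has volume $(4\Omega)^{n/2}\sqrt{\det\Sigma}$. Its size is therefore less than $\sqrt2$ times that of any enclosing smooth set.

\begin{example}
For $n=5$, Theorem~\ref{thm:vol} says that the volume of an enclosing smooth set is at least $15\sqrt3/\pi^2\approx2.63$ times that of the ellipsoid. Table~1 of \citet{GPS} reports the ratios $3.05$ and $3.28$ for two covariance matrices, and $6.08$ for the rotated box.
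\end{example}

One might try to do better by bounding sums as well as differences, or by using nonlinear constraints on pairs. The gain in size over the rotated box is then still at most $\sqrt3$.

\begin{proposition}\label{prop:pair}
Let $n\ge2$, and let $K=\{\delta:(\delta_i,\delta_j)\in C_{ij}\ \forall\,1\le i<j\le n\}$ for closed sets $C_{ij}\subseteq\R^2$. If $K\supseteq\E(\Sigma,\Omega)$, then $\vol K\ge(4\Omega/3)^{n/2}\sqrt{\det\Sigma}$.
\end{proposition}

\begin{proof}
By scaling the coordinates, we may assume that $\Sigma$ has unit diagonal and $\Omega=3$. Apply Lemma~\ref{lem:cell} with $A=4\Sigma$ and $B=I$. It suffices to show that $\V(Q)\subseteq K$.

Take $\delta\in\V(Q)$ and a pair with $\rho=\Sigma_{ij}\ge0$. The case $\rho<0$ follows by changing the sign of $\delta_j$. Let $b=|\delta_i-\delta_j|$. The lemma gives $b\le2\sqrt{1-\rho}$ and $|\delta_i|,|\delta_j|\le1$, so $|\delta_i+\delta_j|\le2-b$. Hence
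\[
\frac{(\delta_i+\delta_j)^2}{2+2\rho}+\frac{(\delta_i-\delta_j)^2}{2-2\rho}\le\frac{(2-b)^2}{2+2\rho}+\frac{b^2}{2-2\rho}.
\]
The right-hand side is convex in $b$. At $b=0$ it is at most $2$, and at $b=2\sqrt{1-\rho}$ it is at most $2+2\rho^2/(1+\rho)\le3$. Thus $(\delta_i,\delta_j)$ lies in the projection of $\E(\Sigma,3)$, which is contained in $C_{ij}$.
\end{proof}

\subsection{Coverage for General Random Variables}

We next ask only for the probabilistic guarantee, without requiring that the set enclose a given ellipsoid. The proof uses the standard duality behind Chebyshev bounds; see, for example, \citet{VBC}.

\begin{corollary}\label{cor:cheb}
Suppose that a smooth set $\U$ has coverage at least $1-p$ for every distribution with mean zero and covariance matrix $\Sigma$. Then
\[
\vol\U\ge\sqrt{n+1}\,(2n/p)^{n/2}\sqrt{\det\Sigma}.
\]
For $\Sigma=\Sigma_\circ$, the set $\sqrt{n/p}\,\U(\sigma)$ of \citet[Proposition~3]{GPS} attains this bound.
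\end{corollary}

\begin{proof}
Fix $q\in(p,1)$, and let $\mathcal C=\operatorname{conv}\{xx^\top:x\notin\U\}+\{Y:Y\succeq0\}$. Suppose that $\Sigma/q=\sum_k\lambda_kx_kx_k^\top+Y$ belongs to $\mathcal C$. Let $\tilde\delta$ take each value $\pm x_k$ with probability $q\lambda_k/2$, and otherwise be centered normal with covariance $qY/(1-q)$. This distribution has mean zero, covariance $\Sigma$ and coverage at most $1-q$, a contradiction.

Hence there is a symmetric $W\ne0$ with $\tr(WY)\ge\tr(W\Sigma)/q$ for all $Y\in\mathcal C$. Necessarily $W\succeq0$, and we scale it so that $\tr(W\Sigma)=q$. Then $x^\top Wx\ge1$ for all $x\notin\U$. Since $\U$ is compact, $W\succ0$ and $\E(W^{-1},1)\subseteq\U$. The inequality of arithmetic and geometric means gives $\det(W\Sigma)\le(q/n)^n$. Apply Theorem~\ref{thm:vol} and let $q\downarrow p$. The last claim is the equality case of that theorem.
\end{proof}

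\section{Sparse Outer Approximations}\label{sec:sparse}

The column generation algorithm of \citet{GPS} works with a subset of the constraints of a smooth set. In terms of inclusion, such a relaxation can be poor. If a single pair $\{i,j\}\subseteq[n]$ is dropped from $\U(\mathbf 1)$, then $e_{ij}$ becomes feasible and violates the dropped constraint by a factor of two. In terms of size, however, linearly many constraints always suffice.

\begin{theorem}\label{thm:sparse}
There is an absolute constant $C$ with the following property. For every metric $\gamma$ on $V$ and every $\eps\in(0,1)$, there is a set $F$ of at most $Cn/\eps^7$ pairs, containing every $\{0,i\}$, such that
\[
\size\U_F(\gamma)\le(1+\eps)\size\U(\gamma).
\]
\end{theorem}

We first state the known results that the proof needs. For $S\subseteq[n]$, let $\R^S$ be the corresponding coordinate subspace, and let $\pi_S$ delete the coordinates in $S$. Sections and projections are measured in their own dimension.

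\begin{lemma}\label{lem:tools}
\begin{enumerate}[label=(\roman*)]
\item \citep{McShane} Let $\gamma$ be a metric. A vector indexed by $V\setminus S$ that satisfies the constraints of all pairs in $V\setminus S$ extends to a point of $\U(\gamma)$.
\item (Brunn's theorem and \citealp{RS}) Let $K=-K\subset\R^n$ be a convex body. Then $K\cap\R^S$ has the largest volume among the sections parallel to $\R^S$, and
\[
\vol K\le\vol(K\cap\R^S)\,\vol(\pi_SK)\le\binom n{|S|}\vol K.
\]
\item \citep{BL} If $y$ has density proportional to $e^{-\eps\|y\|^2/2}$ on a convex body, then $\var(a^\top y)\le\|a\|^2/\eps$ for all $a$.
\item (FKG inequality; \citealp{KR}) If the body in (iii) is closed under coordinatewise maxima and minima, then any two bounded nondecreasing functions of $y$ have nonnegative covariance.
\end{enumerate}
\end{lemma}

The proof keeps adding constraints until each remaining one is rarely violated. This alone is not enough, because quadratically many constraints remain. We show that, for a typical point, all substantial violations can be removed by deleting a few coordinates.

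\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Fix $\eps\le1/6$, and put
\[
\alpha=\eps^{4/3},\qquad\eta=\eps^3\alpha^3=\eps^7.
\]
We prove by induction on $n$ that some $F$ with $|F|\le12n/\eps^7$ satisfies $\vol\U_F(\gamma)\le e^{C_0\eps n}\vol\U(\gamma)$, where $C_0$ is an absolute constant. Rescaling $\eps$ then gives the theorem. If $n\le1/\eps$, we take all pairs. So assume that $\eps n>1$. We will use the estimate
\begin{equation}\label{eq:binom}
\sum_{s\le6\alpha n}\binom ns\le\Big(\frac e{6\alpha}\Big)^{6\alpha n}=e^{O(\eps n)}.
\end{equation}
All implied constants in this proof are absolute and independent of $C_0$.

\medskip\noindent\textbf{Step 1: anchors.}
We use the sampling device of \citet{TZ}. Form a set $P$ of \emph{anchors} from $0$ and, independently with probability $\alpha$, each $i\in[n]$. Let $\ell_i$ be the distance from $i$ to $P$, and call a pair \emph{near} if $\gamma_{ij}<\max\{\ell_i,\ell_j\}$. If the points are listed by distance from $i$, those with $\gamma_{ij}<\ell_i$ precede the first anchor. Hence the expected number of near pairs is at most $n/\alpha$. By Markov's inequality, we can fix $P$ with $k:=|P|-1\le3\alpha n\le n/2$ and with at most $3n/\alpha$ near pairs.

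Let $N=V\setminus P$, and let $F_P$ be given by the induction hypothesis for the metric restricted to $P$. Let $F_0$ consist of $F_P$, the near pairs, the pairs $\{0,i\}$, and a pair joining each $i\in N$ to a nearest anchor. For $F\supseteq F_0$, put
\[
K_F=\U_F(\gamma)\cap\R^N,\qquad K=\U(\gamma)\cap\R^N.
\]
By Lemma~\ref{lem:tools}(i), the projection $\pi_N\U(\gamma)$ is the smooth set of the restricted metric. The projection $\pi_N\U_F(\gamma)$ satisfies the constraints in $F_P$. Lemma~\ref{lem:tools}(ii) therefore gives
\begin{equation}\label{eq:reduce}
\frac{\vol\U_F(\gamma)}{\vol\U(\gamma)}\le\binom nk\,e^{C_0\eps k}\,\frac{\vol K_F}{\vol K}.
\end{equation}
On $K_F$ we have $|\delta_i|\le\ell_i$, so every constraint involving an anchor holds. A pair in $N$ that is not in $F$ is not near, so it satisfies
\begin{equation}\label{eq:far}
\ell_i+\ell_j\le2\gamma_{ij}.
\end{equation}
In particular, $K\subseteq K_F\subseteq2K$.

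\medskip\noindent\textbf{Step 2: adding constraints.}
For $i\in N$, let $y_i=\delta_i/\ell_i\in[-1,1]$. Let $\nu_F$ be the probability measure on $K_F$ with density $e^{-\eps\|y\|^2/2}/Z_F$. Then
\begin{equation}\label{eq:Z}
e^{-\eps n/2}\vol K\le e^{-\eps n/2}\vol K_F\le Z_F\le2^n\vol K.
\end{equation}
Start with $F=F_0$. As long as some constraint is violated with $\nu_F$-probability greater than $\eta$, add its pair to $F$. Each addition multiplies $Z_F$ by at most $1-\eta$. By \eqref{eq:Z}, there are at most $n/\eta$ additions. The final set satisfies
\[
|F|\le\frac{12k}{\eps^7}+\frac{3n}\alpha+2n+\frac n\eta\le\frac{12n}{\eps^7}.
\]
From now on, probabilities refer to the final measure $\nu_F$. Each constraint is violated with probability at most $\eta$.

\medskip\noindent\textbf{Step 3: most pairs are nearly independent.}
Difference constraints are preserved by coordinatewise maxima and minima, so parts (iii) and (iv) of Lemma~\ref{lem:tools} apply to $y$. They give $\cov(y_i,y_j)\ge0$ and $\var(\sum_iy_i)\le n/\eps$. Call a pair in $N$ \emph{correlated} if $\cov(y_i,y_j)>\eps^2\alpha^2/2$. There are at most $n/(\eps^3\alpha^2)$ correlated pairs.

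The distribution of $y_i$ is continuous and symmetric. Choose $r_i\ge0$ with $\mathbb P[y_i>r_i]=\mathbb P[y_i<-r_i]=\alpha$. We claim that every pair in $N$ that is neither correlated nor in $F$ satisfies
\begin{equation}\label{eq:radii}
\ell_ir_i+\ell_jr_j\le(1+2\eps)\gamma_{ij}.
\end{equation}
Let $f$ increase linearly from $0$ to $1$ on $[r_i-\eps,r_i]$, and let $g$ decrease linearly from $1$ to $0$ on $[-r_j,-r_j+\eps]$. Extend both by constants. The four functions $t/\eps\pm f(t)$ and $t/\eps\pm g(t)$ are nondecreasing. As in \citet{Newman}, we add the two inequalities
\[
\cov\big(y_i/\eps\pm f(y_i),\ y_j/\eps\pm g(y_j)\big)\ge0,
\]
taken with equal signs, and obtain
\[
\cov(f(y_i),g(y_j))\ge-\eps^{-2}\cov(y_i,y_j)\ge-\alpha^2/2.
\]
Both $f(y_i)$ and $g(y_j)$ have mean at least $\alpha$. Consequently,
\[
\mathbb P[y_i>r_i-\eps,\ y_j<-r_j+\eps]\ge\mathbb E[f(y_i)g(y_j)]\ge\alpha^2/2>\eta.
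\]
This event must contain a point that satisfies the constraint of $\{i,j\}$. Hence $\ell_i(r_i-\eps)+\ell_j(r_j-\eps)\le\gamma_{ij}$, and \eqref{eq:radii} follows from \eqref{eq:far}.

\medskip\noindent\textbf{Step 4: deleting a few coordinates.}
For $\delta\in K_F$, let $S(\delta)$ contain every $i\in N$ with $|y_i|>r_i$, and the smaller index of every violated correlated pair. Then
\[
\mathbb E|S(\delta)|\le2\alpha n+\frac{\eta n}{\eps^3\alpha^2}=3\alpha n,
\]
so $|S(\delta)|\le6\alpha n$ with probability at least $1/2$. By \eqref{eq:radii}, every pair in $V\setminus S(\delta)$ satisfies $|\delta_i-\delta_j|\le(1+2\eps)\gamma_{ij}$. Lemma~\ref{lem:tools}(i) then shows that $\delta\in A_{S(\delta)}$, where
\[
A_S=\{\delta\in K_F:\ \pi_S\delta\in(1+2\eps)\,\pi_SK\}.
\]
Using Lemma~\ref{lem:tools}(ii) and $K_F\subseteq2K$, we get
\[
\vol A_S\le(1+2\eps)^n\vol(\pi_SK)\,\vol(K_F\cap\R^S)\le(1+2\eps)^n\,2^{|S|}\binom n{|S|}\vol K.
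\]
Moreover, $\frac12\le\sum_{|S|\le6\alpha n}\vol A_S/Z_F$. Together with \eqref{eq:binom}, \eqref{eq:Z} and $\eps n>1$, this yields
\[
\frac{\vol K_F}{\vol K}\le2e^{\eps n/2}(1+2\eps)^n\sum_{s\le6\alpha n}2^s\binom ns^2=e^{O(\eps n)}.
\]
Thus the right-hand side of \eqref{eq:reduce} is at most $e^{C_0\eps n/2+O(\eps n)}$. For $C_0$ large enough, this completes the induction.
\end{proof}

A polynomial dependence on $1/\eps$ cannot be avoided.

\begin{proposition}\label{prop:lower}
For unit weights, every $F$ satisfies $\vol\U_F(\mathbf 1)\ge\exp\big(n^2/(60|F|)\big)$. Hence, for fixed $\eps$ and $n\to\infty$, the conclusion of Theorem~\ref{thm:sparse} requires $|F|\ge(1-o(1))\,n/(60\eps)$ for these weights.
\end{proposition}

\begin{proof}
Let $d=2|F|/n\ge2$. Call $i\in[n]$ \emph{light} if it lies in at most $4d$ pairs of $F$. At least $3n/4$ indices are light. Define a symmetric $n\times n$ matrix $G$ as follows. Its diagonal entries are $1$ at light indices and $-1$ elsewhere. An off-diagonal entry is $1$ for a pair of $F$ with two light indices, and $0$ otherwise. Then
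\[
\|G\|\le4d+1,\qquad\tr G\ge n/2,\qquad\tr G^2\le3dn/2.
\]
The matrix $Q=I+G/(10d)$ is positive definite and satisfies $e_{ij}^\top Qe_{ij}\le2$ on $F$. Hence $\V(Q)\subseteq\U_F(\mathbf 1)$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
\[
\log\det Q\ge\frac n{20d}-\frac{3n}{200d}\ge\frac{n^2}{60|F|}.
\]
The claims follow from Lemma~\ref{lem:cell}(i) and \eqref{eq:unit}.
\end{proof}

\section{Optimal Size for Normally Distributed Uncertainty}\label{sec:normal}

In this section we add the following assumption.

\begin{assumption}\label{ass:normal}
The vector $\tilde\delta$ is normal, $p$ is fixed, and $n\to\infty$. The matrix $\Sigma$ may depend on $n$ in any way.
\end{assumption}

Let $s^*(\Sigma)$ be the infimum of $\size\U$ over all smooth sets with coverage at least $1-p$. The set that \citet[Corollary~3]{GPS} construct on the complete graph has size
\begin{equation}\label{eq:theirs}
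(2+o(1))\sqrt{\log n}\ \size\U(\sigma).
\end{equation}

To bound $s^*(\Sigma)$ from below, we show that coverage forces all weights to be large once a few directions are discarded. Let $\Phi$ be the standard normal distribution function, and define $t_m$ by $(2\Phi(t_m)-1)^m=1-p$. The sequence $t_m$ is increasing, and $t_m=(1+o(1))\sqrt{2\log m}$.

\begin{lemma}\label{lem:select}
Suppose that $\U(\gamma)$ has coverage at least $1-p$. For every $m\ge1$, there is an orthogonal projector $\Pi$ of rank less than $m$ such that
\[
\gamma_{ij}\ge t_m\|(I-\Pi)\Sigma^{1/2}e_{ij}\|\qquad\text{for all pairs.}
\]
In particular, $\gamma_{ij}\ge t_1\sigma_{ij}$ for all pairs.
\end{lemma}

\begin{proof}
Write $\tilde\delta=\Sigma^{1/2}z$ with $z$ standard normal. The constraints read $|a^\top z|\le1$ for the vectors $a=\Sigma^{1/2}e_{ij}/\gamma_{ij}$. As long as possible, select one of these vectors whose distance from the span of those already selected exceeds $1/t_m$.

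Suppose that $a_1,\dots,a_m$ are selected. Given $a_1^\top z,\dots,a_{k-1}^\top z$, the variable $a_k^\top z$ is normal with a fixed standard deviation greater than $1/t_m$. It therefore lies in $[-1,1]$ with probability less than $2\Phi(t_m)-1$. The coverage is then less than $1-p$, a contradiction. So fewer than $m$ vectors are selected, and we let $\Pi$ project onto their span.
\end{proof}

\begin{theorem}\label{thm:normal}
Under Assumption~\ref{ass:normal}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\Sigma$, there is a smooth set with $O(n\log^7n)$ constraints, coverage at least $1-p$, and size at most $(1+o(1))\sqrt{2\log n}\,\size\U(\sigma)$.
\item If the condition number of $\Sigma$ is $n^{o(1)}$, then
\[
s^*(\Sigma)=(1+o(1))\sqrt{2\log n}\ \size\U(\sigma).
\]
\item For every $\Sigma$,
\[
s^*(\Sigma)\ge(2-o(1))\sqrt{\log n}\ (\det\Sigma)^{1/(2n)},
\]
and the constant $2$ is attained for $\Sigma=I$.
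\end{enumerate}
The error terms in (i) and (iii) depend only on $n$ and $p$.
\end{theorem}

\begin{proof}
Let $\theta=1/\log n$.

\medskip\noindent\textbf{Proof of (i).}
Apply Theorem~\ref{thm:sparse} to the metric $\sigma$ with $\eps=\theta$. Let $\beta=\Phi^{-1}(1-p/(2|F|))$. The union bound, used as in \citet[Proposition~8]{GPS}, shows that $\beta\,\U_F(\sigma)$ has coverage at least $1-p$. Since $n\le|F|\le Cn\log^7n$, we have $\beta=(1+o(1))\sqrt{2\log n}$.

\medskip\noindent\textbf{Proof of (ii).}
Only the lower bound remains. Let $\U(\gamma)$ have coverage at least $1-p$, where $\gamma$ is a metric. Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be the condition number of $\Sigma$. Apply Lemma~\ref{lem:select} with $m=\lfloor\theta^3n/\kappa\rfloor=n^{1-o(1)}$.

Put $b_i=\|\Pi\Sigma^{1/2}e_i\|$ and $S=\{i\in[n]:b_i>\theta\sqrt{\lambda_{\min}}\}$. Since $\sum_ib_i^2=\tr(\Pi\Sigma)\le m\lambda_{\max}$, we have $s:=|S|\le\theta n$. Every $\sigma_{ij}$ is at least $\sqrt{\lambda_{\min}}$. Hence, for pairs in $V\setminus S$,
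\[
\gamma_{ij}\ge t_m(\sigma_{ij}-b_i-b_j)\ge(1-2\theta)\,t_m\sigma_{ij}.
\]
By Lemma~\ref{lem:tools}(i), $\pi_S\U(\gamma)\supseteq(1-2\theta)t_m\,\pi_S\U(\sigma)$. We also have $\U(\gamma)\cap\R^S\supseteq t_1(\U(\sigma)\cap\R^S)$. The two inequalities of Lemma~\ref{lem:tools}(ii) now give
\[
\vol\U(\gamma)\ge\binom ns^{-1}\big((1-2\theta)t_m\big)^{n-s}\,t_1^{\,s}\,\vol\U(\sigma).
\]
Take $n$th roots. Since $s\le n/\log n$, both $\binom ns^{1/n}$ and $(t_1/t_m)^{s/n}$ tend to one. Finally, $t_m=(1+o(1))\sqrt{2\log n}$.

\medskip\noindent\textbf{Proof of (iii).}
Let $\U(\gamma)$ have coverage at least $1-p$, and apply Lemma~\ref{lem:select} with $m=\lceil\theta n\rceil$. Put
\[
L=(1-\theta)t_m(I-\Pi)+\theta t_1\Pi.
\]
The lemma gives $\|L\Sigma^{1/2}e_{ij}\|\le(1-\theta)\gamma_{ij}+\theta\gamma_{ij}=\gamma_{ij}$. Thus $\U(\gamma)$ contains $\E(\Sigma^{1/2}L^2\Sigma^{1/2},1)$. By Theorem~\ref{thm:vol},
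\[
\size\U(\gamma)\ge\sqrt2\,(\det L)^{1/n}(\det\Sigma)^{1/(2n)}.
\]
The lower bound follows, because
\[
(\det L)^{1/n}\ge(1-\theta)\,t_m\,(\theta t_1/t_m)^{m/n}=(1-o(1))\sqrt{2\log n}.
\]
For $\Sigma=I$, all $\sigma_{ij}$ are at most $\sqrt2$, so \eqref{eq:unit} gives $\size\U(\sigma)\le\sqrt2\,(n+1)^{1/n}$. Part (i) then gives the matching upper bound.
\end{proof}

Parts (i) and (ii) show that \eqref{eq:theirs} can always be reduced by a factor $\sqrt2-o(1)$, and that this factor is optimal for well-conditioned matrices. These include the matrices $\Sigma_{ij}=\rho^{|i-j|}$ of \citet[Example~1]{GPS}, for fixed $\rho\in[0,1)$.

Part (iii) compares smooth sets with the two benchmarks. In units of $(\det\Sigma)^{1/(2n)}$, the ellipsoid with coverage $1-p$ has size $\sqrt{2\pi e}+o(1)$, and the rotated box has size $(2\sqrt2+o(1))\sqrt{\log n}$. A smooth set thus gains at most a factor $\sqrt2+o(1)$ on the rotated box. It loses at least a factor $(1-o(1))\sqrt{2\log n/(\pi e)}$ to the ellipsoid, whatever the covariance matrix.

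\begin{example}
For $\Sigma=I$, an asymptotically optimal graph can be given explicitly. Split the parameters into blocks of $b$ elements, and keep the pairs $\{0,i\}$ and all pairs within a block. The vectors in $[-1,1]^b$ whose range is at most $\sqrt2$ occupy volume $2^{b/2}(1+(\sqrt2-1)b)$. With $\beta$ given by the union bound, the set therefore has size
\[
\sqrt2\,\beta\,\big(1+(\sqrt2-1)b\big)^{1/b}.
\]
For $b$ of order $\log n$, this is $(2+o(1))\sqrt{\log n}$. So the largest possible asymptotic gain over the rotated box already occurs with no dependence between the parameters. The convergence is slow. For $n=10^4$ and $p=0.01$, the sizes are about $9.8$ for the box, $9.0$ for the complete graph, and $8.3$ for blocks of $50$.
\end{example}

\begin{remark}
Part (ii) needs some assumption on $\Sigma$. Let $\Sigma=\xi\xi^\top+\tau I$ with $\xi=(1,2,\dots,n)^\top$. As $\tau\to0$, all standardized differences converge to one normal variable, up to sign. For small $\tau$, the set $2t_1\,\U(\sigma)$ then has coverage at least $1-p$.
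\end{remark}

\section{Summary and Conclusion}\label{sec:end}

We have determined the least possible volume of a smooth uncertainty set relative to an enclosed ellipsoid, and the corresponding bound for distribution-free coverage. Both bounds are attained, in every dimension, when all correlations equal $1/2$. We have also shown that linearly many constraints determine the size of a smooth set to any fixed accuracy. For normal uncertainty in high dimension, this reduces the size of the complete-graph construction by a factor tending to $\sqrt2$. When the condition number is $n^{o(1)}$, no centered smooth set does asymptotically better.

These results concern volume and coverage. A set of smaller volume need not give a cheaper solution to a particular robust problem, and coverage is sufficient but not necessary for a chance constraint to hold. Three questions remain open: the exponent of $1/\eps$ in Theorem~\ref{thm:sparse}, which lies between $1$ and $7$; the best gain from arbitrary pairwise constraints in Proposition~\ref{prop:pair}, which lies between $\sqrt2$ and $\sqrt3$; and the asymptotic value of $s^*(\Sigma)$ for ill-conditioned matrices.

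\end{document}
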